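\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\bigskip}

\newcommand{\items}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Trimmed Minimax Share and\\ Stochastically Envy-Free Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study lotteries for dividing indivisible goods among $n$ agents with arbitrary monotone valuations. We prove that there always is a lottery over partial allocations that is envy-free in the sense of {\em stochastic dominance}, and hence for every attitude to risk, such that every outcome is EFX and gives every agent her {\em trimmed minimax share} (TMS). This new share is self-maximizing, and lies between the residual maximin share (RMMS) for $\lceil 3n/2 \rceil$ agents and the RMMS for $n$ agents. Some relaxation is necessary: for general monotone valuations, the RMMS itself is incompatible with every positive approximation of ex-ante envy-freeness. For additive valuations, the TMS is at least $\frac{n}{2n-1}$ of the truncated proportional share, which is the best possible fraction. The lottery can also be made to guarantee a thinned quantile share or, for submodular valuations, $\Omega(1/\sqrt{\log n})$ of the maximin share. The proofs are existential.
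\end{abstract}

\section{Introduction}

A set $\items$ of $m \ge 1$ indivisible goods (items) is to be divided among $n \ge 2$ agents with equal entitlements. Agent $i$ has a monotone valuation $v_i$ over bundles of items, with $v_i(\emptyset)=0$. A {\em partial allocation} gives the agents disjoint bundles $A_1,\ldots,A_n$. It is {\em full} if no item is left over.

An agent may judge her bundle against a share, or against the bundles of the others. Feige~\cite{Fei25}, building on Akrami and Rathi~\cite{AR25}, showed that both kinds of requirement can be met for all monotone valuations. Namely, there is a partial allocation that is EFX (envy-free up to any item) and gives every agent her {\em residual maximin share} (RMMS). The share is essential to this statement, as allocating nothing is EFX. Section~\ref{sec:preliminary} recalls the definitions.

Such an allocation may still favor one agent greatly, for example if one item is worth more than all the rest. The usual remedy is a {\em lottery}, a probability distribution over partial allocations. One wants the lottery to be envy-free before it is drawn (ex-ante), and each of its outcomes to be fair (ex-post). EFX and the RMMS depend only on how the agents rank bundles. We ask for the ex-ante notion that has this property too.

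\begin{definition}
\label{def:sd}
A lottery is {\em stochastically envy-free} if for all agents $i,j$ and every $t$,
$$\Pr[v_i(A_i)\ge t] \;\ge\; \Pr[v_i(A_j)\ge t].$$
\end{definition}

Equivalently, $\E[f(v_i(A_i))]\ge \E[f(v_i(A_j))]$ for every nondecreasing function $f$. Thus one lottery must be envy-free for all attitudes to risk at once. A much weaker requirement is {\em ex-ante $\alpha$-EF}, for $0<\alpha\le 1$, which asks only that $\E[v_i(A_i)]\ge\alpha\,\E[v_i(A_j)]$ for all $i,j$. For monotone valuations, Kavitha et al.~\cite{KPVVY25} constructed lotteries over partial EFX allocations that are ex-ante $\frac12$-EF, and in which nobody envies the leftover items.

Can a share guarantee be combined with EFX and with stochastic envy-freeness? For the RMMS itself the answer is negative, even if EFX is not required.

\begin{proposition}
\label{pro:impossible}
For every $n\ge2$ and every $\alpha>0$, there is an instance with monotone valuations in which no lottery over partial RMMS-allocations is ex-ante $\alpha$-EF.
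\end{proposition}

(The proofs are collected in Section~\ref{sec:proofs}.)

We therefore introduce a somewhat smaller share. An adversary first removes some items, each together with one agent. He cuts the rest into one bundle per remaining agent, and may trim off one item at each cut. The agent then takes the best bundle or trimmed item.

\begin{definition}
\label{def:tms}
A {\em skeleton} is a partition of $\items$ into possibly empty sets
$$K,\; I_1,\; D_1,\; I_2,\; D_2,\;\ldots,\; D_{r-1},\; I_r,$$
where $r=n-|K|\ge1$ and $|D_j|\le1$ for every $j$. Its {\em pieces} are the sets $I_j$ and $D_j$. The skeleton {\em respects} an order of the items if this order lists the items of $\items\setminus K$ piece after piece, in the sequence displayed above.

The {\em trimmed minimax share} $TMS(\items,v,n)$ is the minimum, over all skeletons, of the highest value under $v$ of a piece.
\end{definition}

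Our main result is the following.

\begin{theorem}
\label{thm:main}
For every instance with monotone valuations and every order of the items, there are a lottery over partial allocations and a skeleton that respects the order, such that:
\begin{enumerate}
\item The lottery is stochastically envy-free.
\item Every outcome is EFX.
\item In every outcome, every agent values her bundle at least as much as every piece of the skeleton. In particular, she gets at least her TMS.
\end{enumerate}
\end{theorem}

The next proposition bounds the loss in passing from the RMMS to the TMS.

\begin{proposition}
\label{pro:tms}
The TMS is self-maximizing. For every monotone valuation $v$:
\begin{enumerate}
\item $RMMS(\items,v,\lceil 3n/2\rceil)\le TMS(\items,v,n)\le RMMS(\items,v,n)$.
\item $TMS(\items,v,n)\ge RMMS(\items\setminus D,v,n)$ for some set $D$ of at most $n-1$ items.
\item If $v$ is additive, then the TMS is at least $\frac{n}{2n-1}$ times the truncated proportional share (TPS).
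\end{enumerate}
\end{proposition}

For two agents, Theorem~\ref{thm:main} thus guarantees the RMMS for three agents, and by Proposition~\ref{pro:impossible} three cannot be replaced by two. The fraction in part~3 is optimal for every $n$, even with no constraint on envy. With $2n-1$ items of value~1 the TPS is $\frac{2n-1}{n}$, and some agent gets at most one item.

The RMMS can be weak for non-additive valuations. For submodular valuations it may be only $\frac1n$ of the maximin share (MMS)~\cite{Fei25}. The freedom to choose the order in Theorem~\ref{thm:main} gives further guarantees, which can be far above the RMMS. The first compares the bundle of an agent with a random bundle, as do the quantile shares of~\cite{BFHN24} and their thinned versions~\cite{JMR26}.

\begin{corollary}
\label{cor:quantile}
Let $0<q<1$, and let $N$ be a positive integer with $(1-q)N\ge n+\sqrt{(N\ln n)/2}$. Let $R$ contain each item independently with probability $\frac1N$. For monotone valuations, the lottery of Theorem~\ref{thm:main} can be chosen so that in every outcome, every agent $i$ gets value at least
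$$\max\{t : \Pr[v_i(R)\ge t]\ge 1-q\}.$$
\end{corollary}

For example, one may take $q=\frac12$ and $N=4n$ for every $n$. For fixed $q$ and growing $n$, one may take $N=(1+o(1))\frac{n}{1-q}$.

\begin{corollary}
\label{cor:submodular}
For monotone submodular valuations, the lottery of Theorem~\ref{thm:main} can be chosen so that every outcome gives every agent at least a $\frac{1}{32\sqrt{1+\ln n}}$ fraction of her MMS.
\end{corollary}

For additive valuations we can also allocate all items, at the price of weakening both guarantees on envy.

\begin{corollary}
\label{cor:additive}
For additive valuations, there is a lottery over full allocations that is envy-free in expectation (ex-ante $1$-EF), and whose every outcome is EF2 and gives every agent at least $\frac{n}{2n-1}$ of her TPS.
\end{corollary}

\section{Preliminaries}
\label{sec:preliminary}

We write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $v(e)$ for $v(\{e\})$. A valuation is {\em additive} if $v(S)=\sum_{e\in S}v(e)$ for all $S$. A monotone valuation is {\em submodular} if the marginal value $v(S+e)-v(S)$ of an item never increases as $S$ grows. Such a valuation is {\em subadditive}: $v(S\cup T)\le v(S)+v(T)$.

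We use two comparison-based notions for a single outcome. A partial allocation is {\em EFX}~\cite{CKMPSW19} if $v_i(A_i)\ge v_i(A_j-e)$ for all $i,j$ and all $e\in A_j$. It is {\em EF2} if for all $i,j$ there is a set $T$ of at most two items with $v_i(A_i)\ge v_i(A_j\setminus T)$.

A {\em share} $s$ assigns a target value $s(\items,v,n)$ to an agent with valuation $v$. In a partial $s$-allocation all agents reach their targets. Besides the TMS, we refer to three shares.

\begin{enumerate}
\item The {\em MMS}~\cite{Bud11} is the largest $t$ for which $\items$ can be split into $n$ bundles that are each worth at least $t$.
\item The {\em RMMS}~\cite{Fei25} is the largest $t$ with the following property. For every $0\le k<n$, once any $k$ bundles that are each worth less than $t$ are deleted, what is left can be split into $n-k$ bundles that are each worth at least $t$.
\item For additive $v$, the {\em TPS}~\cite{BEF22} is the largest $t$ with $\sum_{e\in\items}\min\{v(e),t\}=nt$. It is never smaller than the MMS.
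\end{enumerate}

A share $s$ is {\em self-maximizing}~\cite{BF22} if for all valuations $v$ and $v'$, some bundle $T$ satisfies both $v'(T)\ge s(\items,v',n)$ and $v(T)\le s(\items,v,n)$. That is, misreporting cannot improve the worst bundle that the share permits.

\subsection{Additional related work}

Full EFX allocations need not exist for monotone valuations~\cite{AMM26}, so Theorem~\ref{thm:main} must allow leftover items. Partial EFX allocations whose leftover is not envied always exist~\cite{CKMS21}. The RMMS is developed further in~\cite{AFMMR26}.

The work closest to ours is that of Kavitha et al.~\cite{KPVVY25}, which randomizes the algorithm of~\cite{CKMS21}. We replace their factor $\frac12$ in expectation by exact stochastic dominance. The ex-post guarantees differ: they ensure that the leftover is not envied, and we instead guarantee shares. They also prove an impossibility result for ``sd-EF''. That result concerns full allocations and the probabilities of receiving individual items, whereas Definition~\ref{def:sd} compares distributions over bundles. For subadditive valuations, ex-ante $\frac12$-EF was earlier combined with approximate EFX in~\cite{FMNP24}.

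For additive valuations, Aziz et al.~\cite{AFSV24} proved that there is an ex-ante $1$-EF lottery over full allocations in which any envy disappears on removing one item (EF1). Babaioff, Ezra and Feige~\cite{BEF22} obtained ex-ante proportionality together with half of the TPS ex-post. Corollary~\ref{cor:additive} strengthens both of the latter guarantees, but comes without their polynomial time algorithm. Higher MMS ratios are obtained in~\cite{BF26} for two and three agents.

For submodular valuations, Feige and Fine~\cite{FF26} combine EF1 with a constant fraction of the MMS. Their ratio is better than that of Corollary~\ref{cor:submodular}, whose point is the addition of EFX and stochastic envy-freeness. Jain, Mizgerd and Ravichandran~\cite{JMR26} proved that a thinned quantile share, with parameters different from ours, is feasible for all monotone valuations. Here too, the point of Corollary~\ref{cor:quantile} is the combination with the two guarantees on envy.

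Our proof borrows several ideas. Envy-free lotteries for single objects are obtained by rationing probability equally in~\cite{BM01,KU15}, and we apply such rationing to bundles. Cutting a line by a fixed point argument goes back to Stromquist~\cite{Str80}, and was adapted to indivisible items in~\cite{BCF22}. Minimax guarantees for divisible resources are studied in~\cite{BM23}. The counting step in Lemma~\ref{lem:order} is in the spirit of the maximin share on a path~\cite{BCEIP17}.

\section{Proofs}
\label{sec:proofs}

We offer all agents the same {\em menu}, which limits the probability with which an agent may take each bundle. Section~\ref{sec:menus} lists the properties that the menu should have, and Section~\ref{sec:fixed} constructs it.

\subsection{From menus to lotteries}
\label{sec:menus}

For each agent $i$, fix a strict order $\succ_i$ over all bundles by breaking the ties of $v_i$ arbitrarily. A {\em menu} is a function $c:2^{\items}\to[0,1]$ with $c(\emptyset)=1$. A bundle $S$ is {\em free} if $c(S)=1$. The menu is {\em graded} if $c(S)>0$ implies that all proper subsets of $S$ are free.

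Agent $i$ goes down her ranking, taking as much probability as the menu allows, until she has collected one unit. Thus her {\em demand} for $S$ is
$$x_i(S)=\min\Big\{c(S),\;\max\Big\{0,\;1-\sum_{T\succ_i S}c(T)\Big\}\Big\}.$$
This is a continuous function of $c$. As $c(\emptyset)=1$, $x_i$ is a probability distribution. The {\em load} of a set $Z$ of items is $\sum_i\sum_{\emptyset\ne S\subseteq Z}x_i(S)$.

We say that a menu {\em has capacity $\kappa$} if $\items$ can be partitioned into sets, called {\em slots}, so that every nonempty bundle with positive demand lies within a slot, and every slot has load at most $\kappa$. The number of slots is not restricted.

\begin{lemma}
\label{lem:menu}
For every graded menu with capacity~1, there is a stochastically envy-free lottery in which every outcome is EFX, and every agent always values her bundle at least as much as every free bundle.
\end{lemma}

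\begin{proof}
For agent $i$ and slot $Z$, let $p_{iZ}=\sum_{\emptyset\ne S\subseteq Z}x_i(S)$. All row sums and column sums of this matrix are at most~1. By integrality of the bipartite matching polytope, there is a random matching that contains each pair $(i,Z)$ with probability $p_{iZ}$. If $i$ is matched to $Z$, she receives the nonempty bundle $S\subseteq Z$ with probability $x_i(S)/p_{iZ}$. Unmatched agents receive nothing. The bundles are disjoint, and $A_i$ has distribution $x_i$.

Fix $i$ and $t$. The family $U=\{S:v_i(S)\ge t\}$ is a top segment of $\succ_i$. Hence for every $j$,
$$\sum_{S\in U}x_i(S)=\min\Big\{1,\sum_{S\in U}c(S)\Big\}\ge\sum_{S\in U}x_j(S),$$
which is stochastic envy-freeness.

An agent has no demand for bundles that she ranks below a free bundle. So $v_i(A_i)\ge v_i(T)$ in every outcome, for every free $T$. Finally, $c(A_j)>0$ in every outcome. As the menu is graded, $A_j-e$ is free for every $e\in A_j$, and EFX follows.
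\end{proof}

\subsection{Constructing the menu: proof of Theorem~\ref{thm:main}}
\label{sec:fixed}

Name the items $1,\ldots,m$ according to the given order. We first allow a small excess in capacity.

\begin{lemma}
\label{lem:fixed}
Let $\epsilon>0$ and $\kappa=1+m\epsilon$. There are a graded menu with capacity $\kappa$ and a skeleton that respects the order, such that all pieces of the skeleton are free.
\end{lemma}

The idea is to guess the total demand and lay it out on a line, along with the items. We cut the line into windows of length $\kappa$, and offer the bundles that fit in a window. If the guess is correct, no window is overloaded. Valuable single items need more care, as they must not be lost at the cuts. An item that is in excess demand is rationed so that it takes up length exactly $\kappa$. Deleting it from the line then moves no other item relative to the periodic pattern of windows. This lets us join the items on its two sides, and such items form the set $K$.

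\bigskip

\begin{proof}
Write $[a]_0^b$ for $\min\{b,\max\{0,a\}\}$. Consider the compact convex set of pairs $(d,z)$, where $d:2^{\items}\to\mathbb{R}_{\ge0}$ satisfies $\sum_S d(S)=n$, and $z\in[0,2]^{\items}$. We associate a menu with each pair.

\medskip\noindent{\bf The lines.}
Each item $e$ is given two closed intervals, $J_e$ and $G_e$, of lengths
$$|J_e|=\epsilon+d(\{e\}),\qquad |G_e|=\sum_{S:\;|S|\ge2,\;\min S=e}d(S).$$
For $X\subseteq\items$, form the line $L^X$ by placing $J_1,G_1,J_2,G_2,\ldots,J_m,G_m$ end to end, starting at~0, and omitting $J_e$ for every $e\in X$. The {\em windows} are the intervals $W_j=[(j-1)\kappa,j\kappa]$, for integer $j$.

Let $S$ be a nonempty bundle disjoint from $X$. Its {\em hull} in $L^X$ is the smallest interval $[a,b]$ that contains $J_e$ for all $e\in S$. Define
$$o^X(S)=\min_j\;\max\{0,\;(j-1)\kappa-a,\;b-j\kappa\},\qquad y^X(S)=\Big[1-\frac{2}{\epsilon}\,o^X(S)\Big]_0^1 .$$
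If $S$ meets $X$, let $y^X(S)=0$. Thus $y^X(S)=1$ exactly when the hull lies in a window, and $y^X(S)>0$ exactly when it lies in one of the open intervals
$$W_j^+=\Big((j-1)\kappa-\frac\epsilon2,\;j\kappa+\frac\epsilon2\Big).$$
Let
$$y(S)=\max_{X\subseteq\items}\;\min\Big\{y^X(S),\;\min_{e\in X}z_e\Big\},$$
where the inner minimum is~1 if $X$ is empty. Each $y(S)$ is a continuous function of $(d,z)$. As subsets have smaller hulls, $y(T)\ge y(S)$ whenever $\emptyset\ne T\subseteq S$.

\medskip\noindent{\bf The menu and the fixed point.}
Let $c(\emptyset)=1$, and
$$c(\{e\})=\min\{1,\,2-z_e\},\qquad c(S)=\big[m\cdot y(S)-|S|+1\big]_0^1\quad\text{for }|S|\ge2.$$
Let $x_1,\ldots,x_n$ be the demands under this menu. Map $(d,z)$ to $(d',z')$, where
$$d'(S)=\sum_i x_i(S),\qquad z'_e=\big[z_e+|J_e|-\kappa\big]_0^2 .$$
This is a continuous map of our set into itself. By Brouwer's theorem it has a fixed point. From now on $(d,z)$ is a fixed point and $c$ is its menu, so $d$ is the true total demand.

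No item has $z_e=2$. Otherwise $c(\{e\})=0$, so $|J_e|=\epsilon<\kappa$ and $z'_e<2$. Let $B=\{e:z_e>0\}$. The equation $z'_e=z_e$ now gives
\begin{equation}
\label{eq:length}
|J_e|\le\kappa\ \text{ for every }e,\qquad |J_e|=\kappa\ \text{ for every }e\in B.
\end{equation}

We claim that
\begin{equation}
\label{eq:skip}
\text{if }|S|\ge2\text{ and }c(S)>0,\text{ then }S\cap B=\emptyset\text{ and }y^B(S)>0 .
\end{equation}
Indeed, such a bundle has $y(S)>0$, so $y^X(S)>0$ for some $X\subseteq B$. It suffices to show that this inequality is preserved when any $e\in B\setminus X$ is added to $X$. The hull of $S$ in $L^X$ has length less than $\kappa+\epsilon$. If $\min S\le e\le\max S$, this hull contains both $J_e$ and $J_f$ for some $f\in S-e$. By~(\ref{eq:length}) their total length is at least $\kappa+\epsilon$, which is impossible. So $e$ comes before all of $S$ or after all of $S$. Omitting $J_e$ therefore shifts the hull by $\kappa$ or leaves it in place, and $y^{X+e}(S)=y^X(S)$. This proves~(\ref{eq:skip}).

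\medskip\noindent{\bf The menu is graded.}
Let $c(S)>0$, and let $T$ be a nonempty proper subset of $S$. Then $|S|\ge2$ and $m\cdot y(S)>|S|-1$. If $T=\{e\}$, then $z_e=0$ by~(\ref{eq:skip}), so $T$ is free. If $|T|\ge2$, then
$$m\cdot y(T)-|T|+1\;\ge\; m\cdot y(S)-|T|+1\;>\;|S|-|T|\;\ge\;1,$$
and again $T$ is free.

\medskip\noindent{\bf The menu has capacity $\kappa$.}
Consider the line $L^B$, and let $Z_j$ be the set of items $e\notin B$ with $J_e\subseteq W_j^+$. These sets are disjoint, because the intersection of two of the intervals $W_j^+$ contains no closed interval of length $\epsilon$. Our slots are the nonempty sets $Z_j$, together with one singleton for each remaining item. By~(\ref{eq:skip}), every bundle of two or more items that has positive demand lies in some $Z_j$.

A singleton has load at most $\kappa$, by~(\ref{eq:length}). Consider a nonempty $Z_j$. Its hull has length less than $\kappa+\epsilon$. The hull contains $J_e$ for every $e\in Z_j$, and $G_e$ for every $e\in Z_j$ other than the last. If $S\subseteq Z_j$ and $|S|\ge2$, then $\min S$ is not the last item of $Z_j$, and $d(S)$ is counted in the length of $G_{\min S}$. Therefore
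$$\epsilon|Z_j|+\sum_{\emptyset\ne S\subseteq Z_j}d(S)<\kappa+\epsilon,$$
and the load of $Z_j$ is at most $\kappa$.

\medskip\noindent{\bf The skeleton.}
Let $K=\{e:z_e\ge1\}\subseteq B$ and $r=n-|K|$. By~(\ref{eq:length}), the length of the line $L^K$ is at most $n+m\epsilon-|K|\kappa$. As $n\ge2$, this is less than $r\kappa$. In particular $r\ge1$.

In $L^K$, let $I_j$ be the set of items $e\notin K$ with $J_e\subseteq W_j$, for $1\le j\le r$. Let $D_j$ be the set of items $e\notin K$ for which $j\kappa$ is an interior point of $J_e$, for $1\le j\le r-1$. Clearly $|D_j|\le1$. As $0<|J_e|\le\kappa$, every item outside $K$ belongs to exactly one of these sets. So they form, with $K$, a skeleton that respects the order.

Empty pieces are free. A piece $\{e\}$ is free because $z_e<1$. A piece $I_j$ with at least two items has $y^K(I_j)=1$, and $z_e\ge1$ for all $e\in K$. Hence $y(I_j)=1$, and $c(I_j)=[m-|I_j|+1]_0^1=1$.
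\end{proof}

We now prove Theorem~\ref{thm:main}.

\bigskip

\begin{proof}
Apply Lemma~\ref{lem:fixed} along a sequence of values of $\epsilon$ that tends to~0. There are finitely many skeletons and finitely many partitions into slots. So we may pass to a subsequence along which both are constant, and the menus converge to a menu $c^*$. By continuity, the demands converge to the demands under $c^*$.

All pieces of the skeleton are free under $c^*$. If $c^*(S)>0$, then $c(S)>0$ for all menus $c$ far enough along the subsequence. The proper subsets of $S$ are free in those menus, and hence in $c^*$. So $c^*$ is graded. Likewise, a nonempty bundle with positive demand under $c^*$ eventually has positive demand along the subsequence, and so lies in a slot. The loads of the slots converge to values that are at most~1. Thus $c^*$ has capacity~1, and Lemma~\ref{lem:menu} provides the required lottery.
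\end{proof}

\subsection{TMS versus RMMS: proof of Proposition~\ref{pro:tms}}

\begin{proof}
Let $t=TMS(\items,v,n)$, and fix a skeleton all of whose pieces have value at most $t$. Given another valuation $v'$, let $T$ be a piece of this skeleton with the highest value under $v'$. Then $v'(T)\ge TMS(\items,v',n)$ and $v(T)\le t$. So the TMS is self-maximizing.

{\em Part 1, first inequality.} Let $h=\lceil3n/2\rceil$, and suppose that $RMMS(\items,v,h)>t$. Delete the $r<h$ bundles $I_1,\ldots,I_r$. What is left can then be split into $h-r$ bundles of value above $t$. Each of them contains an item of $K$, or at least two items of $D_1\cup\cdots\cup D_{r-1}$. Hence $h-r\le|K|+\frac{r-1}{2}$. This gives $h\le n+\frac{n-1}{2}$, a contradiction.

{\em Part 1, second inequality.} We may assume that $t>0$. Delete $k<n$ bundles of value below $t$, which we may take to be disjoint. From what is left, repeatedly extract an inclusion-minimal bundle of value at least $t$, until the rest has value below $t$. It suffices to show that at least $n-k$ bundles are extracted, as all surplus items can be added to one of them.

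Suppose that $a$ singletons and $b$ larger bundles are extracted, with $a+b\le n-k-1$. Split each larger bundle into one item and a remainder. By minimality, both have value below $t$. Apart from the $a$ singletons, $\items$ is now partitioned into $k+b+1\le n-a$ bundles and $b\le n-a-1$ single items, all of value below $t$. Taking the $a$ singletons as the set $K$ and padding with empty pieces gives a skeleton that contradicts the definition of $t$.

{\em Part 2.} Return to the skeleton fixed at the start, and let $D=K\cup D_1\cup\cdots\cup D_{r-1}$. Then $|D|\le n-1$. The sets $I_j$, padded with empty sets, partition $\items\setminus D$ into $n$ bundles of value at most $t$. Deleting $n-1$ of them leaves value at most $t$, so $RMMS(\items\setminus D,v,n)\le t$. (This is the comparison with the minimax share made in~\cite{Fei25}.)

{\em Part 3.} Let $\tau$ be the TPS. Then
$$n\tau=\sum_e\min\{v(e),\tau\}\le|K|\tau+(2r-1)t,$$
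and so $t\ge\frac{r}{2r-1}\tau\ge\frac{n}{2n-1}\tau$.
\end{proof}

\subsection{RMMS versus ex-ante envy-freeness: proof of Proposition~\ref{pro:impossible}}

\begin{proof}
There are $n-2$ items called {\em gems}, and a set $C=\{0,1,\ldots,2n\}$ of further items. For $1\le i\le n$, let
$$Q_i=\{0,1,\ldots,n\}-i,\qquad P_i=C\setminus Q_i=\{i,\,n+1,\ldots,2n\}.$$
Fix $H>\max\{1,n^2/\alpha\}$. Let $v_i(S)=H$ if $P_i\subseteq S$. Otherwise, let $v_i(S)=1$ if $S$ contains a gem, or contains $Q_i$, or contains at least $n+1$ items of $C$. In all other cases let $v_i(S)=0$. These valuations are monotone.

We check that the RMMS of agent $i$ is at least~1. A bundle of value below~1 has no gem and at most $n$ items of $C$. If $k=0$ such bundles are deleted, use the gems, $P_i$ and $Q_i$. If $k=1$, use the gems and the rest of $C$. If $k\ge2$, there are enough gems to put one in each of $n-k$ bundles.

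Consider a partial RMMS-allocation. At least two agents have no gem. Such an agent $i$ holds either exactly $Q_i$, or at least $n+1$ items of $C$. Two bundles of the first kind share item~0, and $C$ is too small for two bundles of the second kind. So some agent $i$ holds $Q_i$, another agent $j$ holds $P_i$, and each remaining agent holds just one gem. As $P_j\not\subseteq P_i$, every agent has value exactly~1 for her own bundle, whereas $v_i(A_j)=H$.

In any lottery over such allocations, some ordered pair $(i,j)$ plays these roles with probability at least $1/n^2$. For this pair, $\alpha\,\E[v_i(A_j)]\ge\alpha H/n^2>1=\E[v_i(A_i)]$.
\end{proof}

\subsection{Choosing the order: proofs of Corollaries~\ref{cor:quantile} and~\ref{cor:submodular}}

Both corollaries follow from ordering the items at random.

\begin{lemma}
\label{lem:order}
Suppose that each agent $i$ in some set of agents has a target $t_i>0$, a set $F_i$ of fewer than $n$ items that are each worth at least $t_i$ to her, a positive integer $N_i$ and a number $p_i$, such that:
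\begin{enumerate}
\item A random bundle that contains each item of $\items\setminus F_i$ independently with probability $1/N_i$ is worth at least $t_i$ to her with probability at least $p_i$.
\item $p_iN_i\ge n-|F_i|+\sqrt{(N_i\ln n)/2}$.
\end{enumerate}
Then there is an order of the items such that every skeleton that respects it has, for each of these agents $i$, a piece worth at least $t_i$ to her.
\end{lemma}

\begin{proof}
Give each item an independent uniform label in $[0,1)$, and order the items by their labels. For agent $i$, cut $[0,1)$ into $N_i$ equal intervals. This partitions $\items\setminus F_i$ into $N_i$ {\em blocks}. A block is {\em good} if it is worth at least $t_i$ to her.

The indicators of the events ``item $e$ is in block $b$'' are negatively associated. Nondecreasing functions of disjoint sets of negatively associated variables are negatively associated, and Hoeffding's bound applies to their sums~\cite{DR98}. As $v_i$ is monotone, it applies to the number of good blocks. Let $s_i=n-|F_i|$. The probability of having at most $s_i-1$ good blocks is at most
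$$\exp\Big(-\frac{2(p_iN_i-s_i+1)^2}{N_i}\Big)<\frac1n .$$
So we can fix distinct labels for which each agent $i$ in the set has at least $s_i$ good blocks.

Suppose that some skeleton respects this order, and all its pieces are worth less than $t_i$ to agent $i$. Then $F_i\subseteq K$, and at most $|K|-|F_i|$ of her blocks meet $K$. This leaves at least $s_i-|K|+|F_i|=r$ good blocks that avoid $K$. Each of them is a nonempty run of consecutive items of $\items\setminus K$, and none is contained in a piece $I_j$.

Say that a run {\em crosses} $j\in\{1,\ldots,r-1\}$ if it meets $D_j$, or if it meets both a piece listed before $D_j$ and a piece listed after $D_j$. Each of our $r$ runs crosses some $j$. However, two disjoint runs cannot cross the same $j$. If $D_j$ is nonempty, both would contain its item. Otherwise, both would contain the last item in the pieces listed before $D_j$. This is a contradiction.
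\end{proof}

For Corollary~\ref{cor:quantile}, let $t_i$ be the value stated there. Apply Lemma~\ref{lem:order} to the agents with $t_i>0$, taking $F_i=\emptyset$, $N_i=N$ and $p_i=1-q$. Then use the resulting order in Theorem~\ref{thm:main}.

We turn to Corollary~\ref{cor:submodular}.

\bigskip

\begin{proof}
Let $\rho=1/(32\sqrt{1+\ln n})$. We may ignore agents whose MMS is~0, and scale the other valuations so that the MMS is~1. We need an order for which every skeleton that respects it offers each of these agents a piece of value at least $\rho$. Consider an agent with valuation $v$. Let $F$ be the set of items that she values at least $\rho$, and let $s=n-|F|$.

If $s\le\frac{1}{2\rho}$, every order is suitable for her. Indeed, suppose that all pieces have value below $\rho$. Then $F\subseteq K$, so $1\le r\le s$. Some bundle of her MMS partition avoids $K$, and is thus covered by the $2r-1$ pieces. Subadditivity gives $1<(2r-1)\rho<1$, a contradiction.

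If $s>\frac{1}{2\rho}$, we verify the conditions of Lemma~\ref{lem:order} with target $\rho$, the set $F$, $N=\lfloor s/(8\rho)\rfloor$ and $p=\frac12$. As $\rho\le\frac1{32}$, we have $N\ge4s$. As $s/(8\rho)>1/(16\rho^2)=64(1+\ln n)$, we also have $N\ge8\ln n$. So
$$\frac N2=\frac N4+\frac N4\ge s+\sqrt{(N\ln n)/2},$$
which is the second condition.

For the first condition we use two standard estimates. Let $R_u$ contain each item of $\items\setminus F$ independently with probability $u$, and let $g(u)=\E[v(R_u)]$. There are $s$ bundles $P_1,\ldots,P_s$ of the MMS partition that avoid $F$. By monotonicity and submodularity,
$$g'(u)=\sum_{e\notin F}\E[v(R_u+e)-v(R_u-e)]\ge\sum_{j=1}^s\E[v(R_u\cup P_j)-v(R_u)]\ge s(1-g(u)).$$
Hence $g(u)\ge1-\exp(-su)$. Let $R=R_{1/N}$ and $\mu=\E[v(R)]$. As $s/N\le1$, we get $\mu\ge\frac{s}{2N}\ge4\rho$.

By submodularity, each difference $v(R)-v(R-e)$ lies in $[0,\rho]$, and these differences sum to at most $v(R)$. The Efron--Stein inequality (see~\cite[Chapter~3]{BLM13}) gives
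$$\mathrm{Var}[v(R)]\le\sum_{e\notin F}\E\big[(v(R)-v(R-e))^2\big]\le\rho\mu .$$
By Chebyshev's inequality, $\Pr[v(R)<\rho]\le\rho\mu/(\mu-\rho)^2\le\frac49$. This is the first condition. Applying Lemma~\ref{lem:order} to all agents with $s>\frac1{2\rho}$ gives the required order.
\end{proof}

\subsection{Full allocations: proof of Corollary~\ref{cor:additive}}

\begin{proof}
Draw a partial allocation from the lottery of Theorem~\ref{thm:main}. Then divide the leftover items using the lottery of~\cite{AFSV24}, which allocates all of them, is envy-free in expectation, and is EF1 in every outcome. By additivity, the difference $v_i(A_i)-v_i(A_j)$ is the sum of the corresponding differences in the two stages. Both have nonnegative expectation. Each can be made nonnegative by removing at most one item from what $j$ received in that stage, so every outcome is EF2. The share guarantee holds already after the first stage, by Proposition~\ref{pro:tms}.
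\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} combines three guarantees for all monotone valuations: no envy ex-ante, EFX ex-post, and a self-maximizing share ex-post. Its lottery depends only on the rankings of bundles and the order of the items. The proof also gives EFX across outcomes. If $S$ is a bundle that anyone receives in any outcome, then every agent, in every outcome, weakly prefers her own bundle to every proper subset of $S$.

The result has two main limitations.

\subsection{Leftover items}

We do not bound the number of leftover items, and an agent may prefer the set of all of them to her own bundle. Each outcome can be completed to a full EF1 allocation in which no agent loses value (see~\cite{Fei25}). This preserves all our share guarantees, but need not preserve stochastic envy-freeness.

\subsection{Computational aspects}

Given the menu and its slots, Lemma~\ref{lem:menu} only requires decomposing a fractional matching. The menu, however, comes from Brouwer's theorem in exponentially many dimensions, followed by a limit. We do not obtain an efficient algorithm.

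\medskip

Several questions remain.

\begin{enumerate}
\item What is the smallest $h$ for which the RMMS for $h$ agents can be guaranteed to $n$ agents by a stochastically envy-free lottery over partial EFX allocations? We showed that $n+1\le h\le\lceil3n/2\rceil$.
\item The valuations in Proposition~\ref{pro:impossible} are not additive. For additive valuations, is the RMMS itself compatible with stochastic envy-freeness, or with envy-freeness in expectation?
\item Can the fraction in Corollary~\ref{cor:submodular} be made constant? Does the conclusion of Corollary~\ref{cor:quantile} hold with $N=n$ and some constant $q>0$?
\item Can a lottery with the guarantees of Theorem~\ref{thm:main} be found using polynomially many comparisons between bundles?
\end{enumerate}

\end{document}
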